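# On the Limits of Stochastic Optimal Control by Iterated Bayesian Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Posterior policy iteration conditions a control problem on task success and adopts the posterior over controls as the next prior. We determine how many rounds it needs for risk neutral control, and how much a better likelihood can gain. We consider exact inference from the uniform policy in finite problems with horizon $T$, control set $\mathbb U$ and total cost in $[0,1]$, and ask for accuracy $\varepsilon$ from every start state. For likelihoods which factorise over the stage costs, the worst case number of rounds is $(1+o(1))\,T\log|\mathbb U|/L(\varepsilon)$ as $T\to\infty$, where $L(\varepsilon)\sim2\varepsilon^2$ is the sharp form of Pinsker's bound. A constant temperature attains this. No sequence of such likelihoods improves the constant, even if it is chosen with full knowledge of the problem. For likelihoods whose factors couple $r$ stage costs and never favour a higher cost, the number is $\Theta(T\log|\mathbb U|\,\varepsilon^{-1-1/r})$ for large $T$ and small $\varepsilon$. For a fixed, sufficiently long horizon, rounds that favour higher costs improve this exponent exactly when $r$ is even. We also characterise the rates attainable by temperature schedules chosen without knowing the number of rounds.**

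## I. Introduction

Probabilistic inference is an attractive tool for *stochastic optimal control* (SOC), since a planner can then be built from standard inference routines. The usual construction attaches a binary task variable to every time step and conditions on success throughout [1, 2]. The resulting posterior is optimistic, because it credits success to favourable noise as well as to good controls.

Rawlik, Toussaint and Vijayakumar [1] identified the limit of repeated conditioning, which they called *posterior policy iteration* (PPI), as a risk seeking optimal policy. The bias vanishes with the inverse temperature $\eta$, so they concluded that iterated inference can solve general SOC problems approximately. However, a small $\eta$ also makes each round less informative, and they gave no rate. One might hope to escape this conflict by annealing $\eta$, by tuning it to the problem, or by replacing the exponential likelihood.

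We show that, among likelihoods which factorise over the stage costs, none of these measures helps in the worst case. PPI at one fixed temperature is asymptotically optimal, including the leading constant. The lower bound also covers the mode of the final policy. A variant covers arbitrary task likelihoods designed without knowledge of the dynamics.

We then show that factorisation is what forces the rate $\varepsilon^{-2}$, by finding the exact exponent when factors may couple $r$ stage costs. For even $r$ the best exponent requires occasional rounds which favour failure.

## II. Preliminaries

### A. Stochastic Optimal Control

We consider finite Markov decision processes with states $x_0,\dots,x_T$, controls $u_0,\dots,u_{T-1}\in\mathbb U$, where $|\mathbb U|\ge2$, and a given set of start states. The stage costs are $c_t=\mathcal C_t(x_t,u_t)\ge0$ for $t<T$ and $c_T=\mathcal C_T(x_T)\ge0$. We assume that the total cost $C=\sum_tc_t$ is at most $1$ on every trajectory.

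A policy $\pi(u|h)$ may depend on the history $h=(x_0,u_0,\dots,x_t)$. We write $\langle\cdot\rangle_\pi$ for the expectation under $\pi$ from a given start state, and $\pi^*$ for an optimal deterministic policy. The *excess cost* of $\pi$ is the maximum of $\langle C\rangle_\pi-\langle C\rangle_{\pi^*}$ over the start states. A policy is *$\varepsilon$-optimal* if its excess cost is at most $\varepsilon$. Throughout,
$$D=T\log|\mathbb U|.$$

### B. Inference Control Model

A *likelihood* is a positive function $F$ of the trajectory, proportional to the probability of task success. Let $\pi^0$ be uniform. Given likelihoods $F_1,F_2,\dots$, round $n$ replaces the policy by its posterior,
$$\pi^n(u|h)=\pi^{n-1}(u|h)\frac{Z_n(h,u)}{Z_n(h)},\qquad Z_n(\cdot)=\langle F_n\mid\cdot\,\rangle_{\pi^{n-1}}.\tag{1}$$
All our results concern this iteration.

A likelihood has *order $r$* if it is a product of positive factors, each a function of at most $r$ of the stage costs $c_0,\dots,c_T$. It is *monotone* if it is non-increasing in every stage cost.

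Order one means $F=\prod_tf_t(c_t)$. This is the graphical model of [1, 2] with an arbitrary link between cost and success, and the policies then remain Markov. PPI is the case $F_n=e^{-\eta_nC}$, with $\eta_n$ constant in [1].

### C. General Bounds

The first result adapts two standard arguments, the monotonicity of expectation maximisation [3] and the regret bound for multiplicative updates [4].

**Lemma 1.** *For any likelihoods and any start state, $\langle F_n\rangle_{\pi^n}\ge\langle F_n\rangle_{\pi^{n-1}}$, and*
$$\sum_{n=1}^N\log\langle F_n\rangle_{\pi^{n-1}}\ge N\log\big\langle(F_1\cdots F_N)^{1/N}\big\rangle_{\pi^*}-D.\tag{2}$$

*Proof:* See Supplementary Material. ■

Let $\mathrm{kl}(j\|p)$ be the KL divergence between Bernoulli distributions with means $j$ and $p$. For $0<\varepsilon<1$ put
$$L(\varepsilon)=\min_{0\le j<1-\varepsilon}\mathrm{kl}(j\|j+\varepsilon).$$
This is Vajda's sharp form of Pinsker's bound [5], and $L(\varepsilon)=2\varepsilon^2+O(\varepsilon^4)$ as $\varepsilon\to0$.

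## III. Factorised Likelihoods

### A. Posterior Policy Iteration

**Theorem 2.** *If $\eta_1\ge\dots\ge\eta_N>0$, the excess cost of PPI after $N$ rounds is at most*
$$\frac{D+\frac18\sum_n\eta_n^2}{\sum_n\eta_n}.\tag{3}$$
*Moreover, for each $\varepsilon\in(0,1)$ there is a constant $\eta$, depending only on $\varepsilon$, with which PPI is $\varepsilon$-optimal for all $N\ge D/L(\varepsilon)$.*

*Proof:* See Supplementary Material. ■

For example, $\eta=4\varepsilon$ and $N\ge D/(2\varepsilon^2)$ suffice.

### B. A Matching Lower Bound

Our examples are combination locks. A *lock of length $m$* is a chain along which one designated control advances deterministically at each of the steps $0,\dots,m-1$. Every other control is an exit. The *outcome* is $s<m$ if the exit occurs at step $s$, and $m$ if the chain is completed. Thereafter controls have no effect, and the vector of stage costs has a prescribed law $\mu_s$.

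**Lemma 3.** *Suppose the likelihoods depend only on the stage costs. Under $\pi^N$, outcome $s$ has probability proportional to $w_s\prod_{n\le N}\langle F_n\rangle_{\mu_s}$, where $w_s=|\mathbb U|^{-s}(1-|\mathbb U|^{-1})$ for $s<m$ and $w_m=|\mathbb U|^{-m}$. All exits at a given step are equally likely.*

*Proof:* See Supplementary Material. ■

Suppose that completing the chain costs $j$ with certainty, while an exit costs $1$ with probability $p>j$ and nothing otherwise. Repeated success can then be explained in two ways. Knowing the combination costs about $D$ in log probability, once. Being lucky costs $\mathrm{kl}(j\|p)$ in every round. Luck therefore remains the better explanation for about $D/\mathrm{kl}(j\|p)$ rounds. By spreading the costs over several stages, we make this argument apply to every factorised likelihood.

The *mode* of a policy takes its most probable control, with ties broken by a fixed order on $\mathbb U$.

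**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$, let $T\ge T_0(\varepsilon,\delta)$ and let $|\mathbb U|\ge2$.*

*(a) There is one problem, with $O_{\varepsilon,\delta}(T)$ states, with the following property. For every sequence of likelihoods of order one and every*
$$N\le(1-\delta)\,D/L(\varepsilon),\tag{4}$$
*neither $\pi^N$ nor its mode is $\varepsilon$-optimal.*

*(b) There are a state space and a cost function with the following property. For every $N$ satisfying (4) and all likelihoods of the form $F_n=f_{n,T}(x_T)\prod_{t<T}f_{n,t}(x_t,u_t)$, there are dynamics for which $\pi^N$ is not $\varepsilon$-optimal.*

*Proof:* See Supplementary Material. ■

In (a) the problem is fixed before the likelihoods, so every adaptive temperature rule is covered. The example has several start states, but one suffices when the factors do not depend on $t$, as in PPI. Part (b) also uses one start state.

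Some restriction of the kind made in (a) or (b) is necessary. A designer who knows the dynamics and may use arbitrary $f_{n,t}(x,u)$ can simply write $\pi^*$ into the likelihood.

### C. Schedules without a Known Budget

The best constant temperature depends on the number of rounds. It is natural to ask whether a single decreasing schedule attains the rate $N^{-1/2}$ for all $N$.

Fix $T\ge1$ and $\mathbb U$. For a preset positive sequence $(\eta_n)$, let $E_N$ be the supremum over all problems of the excess cost of PPI after $N$ rounds.

**Theorem 5.** *Let $(\rho_N)$ be positive and non-increasing. There is a schedule with $E_N=O(\rho_N)$ if and only if*
$$\sum_{N\ge1}\frac1{N^2\rho_N^2}<\infty.$$

*Proof:* See Supplementary Material. ■

Thus no preset schedule attains even $O(\sqrt{\log N/N})$, whereas $O(N^{-1/2}(\log N)^{1/2+\delta})$ is attainable for every $\delta>0$. The reason is that (1) never discounts the optimism of its early rounds.

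### D. Relation to Previous Work

*1) KL Minimisation:* For a different iteration, which holds the dynamics fixed within a KL minimisation, [1] proves a bound of order $D/(\eta N)$. That iteration has no optimism bias, so $\eta$ may be large. Theorem 4 quantifies what is lost when it is replaced by ordinary conditioning.

*2) Optimism of the Posterior:* The bias at a given likelihood is well known [1, 6, 7]. It is commonly illustrated by a choice between a sure outcome and a lottery, which our examples also use. Liu [8] uses such a choice to compare the sample requirements of exact and variational posteriors. Adaptive temperatures for Monte Carlo PPI are studied in [9]. We know of no earlier bound on the number of rounds which holds for all schedules or all factorised likelihoods.

*3) Expectation Maximisation:* Likelihoods which are linear in the return are unbiased [3, 10]. Global convergence of reward weighted regression is shown in [11], and Brun and Sun [12] give iteration bounds for success conditioning. These results measure progress in the objective defined by the likelihood, as does Lemma 1, for which we claim no novelty. Our question is how well restricted likelihoods can serve a different objective, the expected additive cost.

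*4) Gradient Methods:* Barua and Khodadadian [13] prove a lower bound for natural policy gradient with a given constant step size, on a problem chosen for that step size. Expression (3) has the form of the classical mirror descent bound [14]. The value of knowing the budget in stochastic gradient descent is studied in [15]. In our setting the corresponding obstacles arise although no sampling takes place.

## IV. Likelihoods of Higher Order

The unbiased likelihood $1-\theta C$ couples all stages. Truncating its logarithm gives
$$F_\theta=\exp\Big\{-\sum_{i=1}^r\frac{(\theta C)^i}{i}\Big\},\tag{5}$$
which has order $r$. For $r=1$ this is PPI, and for $r=2$ it is a Gaussian observation model for the total cost. For $r\ge2$ the policy depends on the state and on the cost accrued so far. We count rounds only, and do not address the cost of inference within a round.

### A. Monotone Likelihoods

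**Theorem 6.** *Let $r\ge1$ and $\varepsilon\in(0,1)$.*

*(a) With the fixed monotone likelihood (5) and $\theta=\varepsilon^{1/r}/2$, the policy $\pi^N$ is $\varepsilon$-optimal for all $N\ge4D\,\varepsilon^{-1-1/r}$.*

*(b) Let $T\ge2r+4$ and $\varepsilon\le1/(4r+4)$. There is one problem, with $O(2^rT)$ states, on which no sequence of monotone likelihoods of order $r$ yields an $\varepsilon$-optimal $\pi^N$ for any*
$$N\le\tfrac1{22}\,D\,(32\varepsilon)^{-1-1/r}.$$
*If $r$ is odd, this holds without monotonicity.*

*Proof:* See Supplementary Material. ■

The two bounds differ by a factor bounded independently of $r$, $T$, $|\mathbb U|$ and $\varepsilon$. For long horizons, an order proportional to $\log(1/\varepsilon)$ is therefore necessary and sufficient for $O(D/\varepsilon)$ rounds.

### B. Conditioning on Failure

For even $r$, monotonicity is a real restriction. The leading bias of (5) is then odd in $\theta$, so it can be cancelled by a round with negative $\theta$, which favours high costs. We borrow the idea of cancelling an odd error term by a backward step from composition methods for differential equations [16].

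**Theorem 7.** *Let $r\ge2$ be even, and fix $T$ and $\mathbb U$. Repeat a cycle consisting of $2^{r+1}$ rounds with $F_\theta$ and one round with $F_{-2\theta}$. As $\varepsilon\to0$, there are choices of $\theta$ and of*
$$N=O_{r,T,|\mathbb U|}\big(\varepsilon^{-1-1/(r+1)}\big)$$
*for which $\pi^N$ is $\varepsilon$-optimal on every problem. If $T\ge2r+6$, no sequence of likelihoods of order $r$ has a smaller worst case exponent.*

*Proof:* See Supplementary Material. ■

For $r=1,2,3,4,\dots$, the exponents of $1/\varepsilon$ are thus $2,\frac32,\frac43,\frac54,\dots$ with monotone likelihoods and $2,\frac43,\frac43,\frac65,\dots$ with unrestricted ones.

## V. Conclusion

Within the factorised model, the iteration of [1] cannot be improved in the worst case by annealing, by tuning, or by changing the link between cost and success. For long horizons it needs $(1+o(1))D/L(\varepsilon)$ rounds. Coupling the stages does help, and Theorems 6 and 7 give the exact exponents.

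The lower bounds do not cover methods which alter the policy between rounds, or which place value estimates in the likelihood. The best dependence on $T$ in Theorem 7 remains open.

# Supplementary Material

We use the following consequence of Jensen's inequality. For $a_0,a_1>0$ and $j,p\in(0,1)$,
$$(1-j)\log a_0+j\log a_1-\log\big((1-p)a_0+pa_1\big)\le\mathrm{kl}(j\|p),\tag{6}$$
with equality when $a_1/a_0=j(1-p)/(p(1-j))$.

## 1. Proof of the General Bounds (cf. II-C)

*Proof of Lemma 1.* Let $Z'(\cdot)=\langle F_n\mid\cdot\,\rangle_{\pi^n}$. It agrees with $Z_n$ on complete trajectories. If $Z'\ge Z_n$ on the successors of $h$, then
$$Z'(h)\ge\sum_u\pi^n(u|h)Z_n(h,u)=\frac{\sum_u\pi^{n-1}(u|h)Z_n(h,u)^2}{Z_n(h)}\ge Z_n(h).$$
Backward induction gives the first claim.

Next let $G=(Z_1\cdots Z_N)^{1/N}$. By (1),
$$1\ge\pi^N(u|h)=|\mathbb U|^{-1}\big(G(h,u)/G(h)\big)^N.$$
Each $Z_n(h,u)$ is the mean of $Z_n(h,u,y)$ over the next state $y$. Hölder's inequality therefore gives, for every $u$,
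$$G(h)\ge|\mathbb U|^{-1/N}G(h,u)\ge|\mathbb U|^{-1/N}\sum_yP(y|x_t,u)\,G(h,u,y).$$
Applying this $T$ times along $\pi^*$ and taking logarithms proves (2). ■

## 2. Proof of the Bound for PPI (cf. III-A)

*Proof of Theorem 2.* Fix a start state, and let $p=\langle C\rangle_{\pi^N}$ and $j=\langle C\rangle_{\pi^*}$. On $[0,1]$ define
$$\varphi_\eta(z)=\frac{1-e^{-\eta z}}{1-e^{-\eta}}\ge z.$$
For $\eta\ge\eta'$, the function $\varphi_\eta$ is a concave function of $\varphi_{\eta'}$ fixing $0$ and $1$, so $\varphi_\eta\ge\varphi_{\eta'}$. Alternating this fact with the first claim of Lemma 1 gives
$$p\le\langle\varphi_{\eta_N}(C)\rangle_{\pi^N}\le\langle\varphi_{\eta_N}(C)\rangle_{\pi^{N-1}}\le\langle\varphi_{\eta_{N-1}}(C)\rangle_{\pi^{N-1}}\le\cdots.$$
Hence $\langle e^{-\eta_nC}\rangle_{\pi^{n-1}}\le1-p+pe^{-\eta_n}$ for every $n\le N$. By (2) and Jensen's inequality,
$$\sum_{n=1}^N\Big[-\eta_nj-\log\big(1-p+pe^{-\eta_n}\big)\Big]\le D.\tag{7}$$
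Hoeffding's lemma gives $\log(1-p+pe^{-\eta})\le-\eta p+\eta^2/8$, and (3) follows.

For the second claim let $K(z)=\mathrm{kl}(z\|z+\varepsilon)$. Its slope tends to $-\infty$ at $0$ and its value tends to $\infty$ at $1-\varepsilon$, so it has an interior minimiser $z_*$. Choose $\eta>0$ so that (6) is an equality for $(j,p,a_0,a_1)=(z_*,z_*+\varepsilon,1,e^{-\eta})$. Put
$$\Gamma(z)=-\eta z-\log\big(1-(z+\varepsilon)(1-e^{-\eta})\big).$$
By (6), $\Gamma\le K$, with equality at $z_*$. Thus $\Gamma'(z_*)=K'(z_*)=0$. Since $\Gamma$ is convex, $\Gamma\ge L(\varepsilon)$ on $[0,1-\varepsilon]$. If $p>j+\varepsilon$, then (7) gives $D>N\Gamma(j)\ge NL(\varepsilon)$, which proves the claim. ■

## 3. Proof of the Lower Bound (cf. III-B)

*Proof of Lemma 3.* Along the chain, transitions are deterministic, so $Z_n(h_t,u_t)=Z_n(h_{t+1})$. The ratios in (1) therefore telescope. Round $n$ multiplies the probability of each control sequence which ends in outcome $s$ by $\langle F_n\rangle_{\mu_s}/Z_n(x_0)$. Under $\pi^0$, outcome $s$ has probability $w_s$. ■

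Here and in Section 5, locks have length $m=T-k$ and costs occur only at the last $k$ times. We use two kinds of cost law.

- The *pattern* $b\in\{0,1\}^k$ has the deterministic costs $c_{m+i}=b_i/k$. We write $F(b)$ for its likelihood.
- The *lottery* $\lambda_z$ gives the pattern $\mathbf 1$ with probability $z$ and $\mathbf 0$ otherwise. Its expected cost is $z$.

A lock which uses a bounded number of such laws needs $O(T)$ states.

*Proof of Theorem 4.* By continuity, we can choose a rational $j=a/k\in(0,1)$ and numbers $j+\varepsilon<p<p'<1$, all depending only on $\varepsilon$ and $\delta$, such that
$$\mathrm{kl}(j\|p')\le L(\varepsilon)/(1-\delta/2).$$
For $N$ satisfying (4),
$$\omega:=|\mathbb U|^{1-m}e^{N\mathrm{kl}(j\|p')}\le|\mathbb U|^{k+1-\delta T/2}.$$
So $\omega\to0$ as $T\to\infty$, uniformly in $N$ and $|\mathbb U|$. Let $\mathcal B$ be the set of the $k$ cyclic shifts of the pattern with $a$ ones followed by $k-a$ zeros.

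*(a)* For each $b\in\mathcal B$ take a lock with its own start state and with
$$\mu_0=\lambda_p,\qquad\mu_1=\dots=\mu_{m-1}=\lambda_{p'},\qquad\mu_m=b.$$
The designated control is the one which loses all ties. The optimal cost is $j$, and every exit has expected cost at least $p$.

Given the likelihoods and $N$, define
$$g(z)=\sum_{n\le N}\log\langle F_n\rangle_{\lambda_z},\qquad\ell_b=\sum_{n\le N}\log F_n(b).$$
The function $g$ is concave. Each $\log F_n$ is additive over the stages, and each stage is charged in a fraction $j$ of the patterns. The mean of $\ell_b$ over $\mathcal B$ is therefore $(1-j)g(0)+jg(1)$. Fix $b$ with $\ell_b$ at most this mean. Concavity and (6) give
$$\ell_b\le g(j),\qquad Y:=\ell_b-g(p')\le N\,\mathrm{kl}(j\|p').$$
By Lemma 3, this lock is completed with probability at most $w_me^Y/w_1\le2\omega$. The excess cost is at least $(1-2\omega)(p-j)$, which exceeds $\varepsilon$ for large $T$.

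Now consider the mode in the same lock. At step $m-1$, the odds of the designated control against any one exit are $e^Y$. If $Y\le0$, the mode therefore does not complete the chain.

If $Y>0$, put $\kappa=(p'-p)/(p'-j)$. Concavity gives
$$g(p)-g(p')\ge\kappa\big(g(j)-g(p')\big)\ge\kappa Y.$$
At step $0$, the odds of the designated control against any one exit are
$$\big(1+|\mathbb U|^{1-m}(e^Y-1)\big)e^{g(p')-g(p)}\le(1+\omega Y)e^{-\kappa Y},$$
where we used $e^Y-1\le Ye^Y$. These odds are below $1$ once $\omega<\kappa$. In both cases the mode exits, and its excess cost is at least $p-j>\varepsilon$.

*(b)* Take one start state and two states at each time $1,\dots,m$, all of cost zero. At each later time take two states of cost $0$ and two of cost $1/k$. We build one lock, in which all exits lead to $\lambda_{p'}$ and completion leads to a pattern $b$. The following are drawn independently and uniformly:

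- the pattern $b\in\mathcal B$, and the designated control $u_t^\circ$ at each step $t<m$;
- for $1\le t\le m$, the state $o_t$ which lies on the chain, the other state $\bar o_t$ being occupied after an exit;
- at each later time, and within each pair of equal cost, the state used by the lottery, the other being reserved for the pattern.

Also draw $u$ uniformly from $\mathbb U\setminus\{u_0^\circ\}$.

At a state where the control has no effect, (1) gives $\pi^n(v|x)\propto\prod_{i\le n}f_{i,t}(x,v)$. In round $n$, such a state contributes the factor
$$\bar f_{n,t}(x)=\frac{\sum_v\prod_{i\le n}f_{i,t}(x,v)}{\sum_v\prod_{i<n}f_{i,t}(x,v)},$$
with $\bar f_{n,T}=f_{n,T}$. We define $\bar f$ by this formula at every state, so it does not depend on the draws.

Let $A_n$, $A_n^0$ and $A_n^1$ be the products of $\bar f_{n,t}$ over $t>m$ along the pattern and along the two branches of the lottery. Telescoping as in Lemma 3, the log odds of completion against the exit $u$ at step $0$ equal
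$$\begin{aligned}&(1-m)\log|\mathbb U|+\sum_n\log\frac{f_{n,0}(x_0,u_0^\circ)}{f_{n,0}(x_0,u)}+\sum_{t=1}^{m-1}\sum_n\log\frac{f_{n,t}(o_t,u_t^\circ)}{\bar f_{n,t}(\bar o_t)}\\&\quad+\sum_n\log\frac{\bar f_{n,m}(o_m)}{\bar f_{n,m}(\bar o_m)}+\sum_n\log\frac{A_n}{(1-p')A_n^0+p'A_n^1}.\end{aligned}$$

Take the expectation over the draws. The second and fourth terms have mean zero by symmetry. The third has non-positive mean by symmetry and Jensen's inequality, because
$$\prod_n\bar f_{n,t}(x)=|\mathbb U|^{-1}\sum_v\prod_nf_{n,t}(x,v).$$
Finally, $\mathbb E\log A_n=(1-j)\,\mathbb E\log A_n^0+j\,\mathbb E\log A_n^1$. By (6), the last term has mean at most $N\,\mathrm{kl}(j\|p')$.

Some draw therefore has log odds at most $\log\omega$, and hence completion probability at most $\omega$. Its excess cost is at least $(1-\omega)(p'-j)$, which exceeds $\varepsilon$ for large $T$. ■

## 4. Proof of the Criterion for Schedules (cf. III-C)

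*Proof of Theorem 5.* Suppose the series converges. Let $(\eta_n)$ be the non-increasing rearrangement of $(1/(n\rho_n))$. Then $\sum_n\eta_n^2<\infty$, and
$$\sum_{n\le N}\eta_n\ge\sum_{n=N}^{2N-1}\frac1{n\rho_n}\ge\frac1{2\rho_N}.$$
By (3), $E_N=O(\rho_N)$.

For the converse, it suffices to show that $\sum_N(NE_N)^{-2}<\infty$ for every schedule. Put
$$S_N=\sum_{n\le N}\eta_n,\qquad H_N=\sum_{n\le N}\log\cosh\frac{\eta_n}2,\qquad\Delta=\min\Big\{\frac12,\frac{1+H_N}{S_N}\Big\}.$$
Take a lock of length one with terminal costs only. Completion costs $\frac12-\Delta$, and an exit costs $0$ or $1$ with equal probability. By Lemma 3, the odds of completion are at most $\exp\{\Delta S_N-H_N\}\le e$. Hence $E_N\ge\Delta/4$.

Let $a_n=\min\{\eta_n,1\}$ and $B_n=1+\sum_{i\le n}a_i^2$. The elementary bound $\log\cosh(\eta/2)\ge\eta\min\{\eta,1\}/10$ gives
$$B_N\le10(1+H_N),\qquad S_N\le\sum_{n\le N}a_n+10H_N.$$
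Since $B_n$ is increasing, it follows that
$$\frac1{NE_N}\le\frac{40}N+\frac{40}N\sum_{n\le N}\frac{a_n}{B_n}.\tag{8}$$
Moreover,
$$\sum_n(a_n/B_n)^2\le\sum_n\big(B_{n-1}^{-1}-B_n^{-1}\big)\le1.$$
Hardy's inequality states that $\sum_N(N^{-1}\sum_{n\le N}y_n)^2\le4\sum_ny_n^2$ for $y_n\ge0$. The right side of (8) is therefore square summable. ■

## 5. Proofs for Likelihoods of Higher Order (cf. IV)

*Proof of Theorem 6(a).* Since $\theta\le\frac12$, we have $\sum_{i>r}\theta^i/i\le\theta^{r+1}$. Thus
$$1-\theta C\le F_\theta\le(1-\theta C)\,e^{\theta^{r+1}}.$$
The two parts of Lemma 1 give $\log\langle F_\theta\rangle_{\pi^N}\ge\log\langle F_\theta\rangle_{\pi^*}-D/N$. With $p=\langle C\rangle_{\pi^N}$ and $j=\langle C\rangle_{\pi^*}$, we obtain
$$\theta(p-j)\le\log\frac{1-\theta j}{1-\theta p}\le\theta^{r+1}+\frac DN.$$
Both $\theta^r$ and $D/(\theta N)$ are at most $\varepsilon/2$. ■

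*Proof of Theorem 6(b).* Let $k=r+1$ and $\alpha=2\varepsilon\le1/(2k)$. For a pattern $b$ with $|b|$ ones, put
$$z_b=|b|/k,\qquad\sigma_b=-(-1)^{k-|b|}.$$
For each $b\ne\mathbf0,\mathbf1$, take a lock with its own start state.

- If $\sigma_b=1$, completion gives the pattern $b$ and every exit gives $\lambda_{z_b+\alpha}$.
- If $\sigma_b=-1$, completion gives $\lambda_{z_b-\alpha}$ and every exit gives the pattern $b$.

In either case an exit costs $\alpha$ more than completion in expectation.

Consider one round, with likelihood $F$ scaled so that $F(\mathbf0)=1$. Put $\theta=1-F(\mathbf1)<1$ and $g(z)=\log\langle F\rangle_{\lambda_z}=\log(1-\theta z)$. By Lemma 3, the round increases the log odds of completing lock $b$ by
$$y_b=\sigma_b\big[\log F(b)-g(z_b+\sigma_b\alpha)\big].$$

Every factor of $F$ omits at least one of the $k$ coordinates. Hence $\sum_b\sigma_b\log F(b)=0$, where the sum is over all patterns. Also, $\log F(b)=g(z_b)$ for $b=\mathbf0,\mathbf1$. Therefore
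$$\sum_{b\ne\mathbf0,\mathbf1}y_b=\sum_{i=0}^k(-1)^{k-i}\binom ki g(i/k)+\sum_{b\ne\mathbf0,\mathbf1}\sigma_b\big[g(z_b)-g(z_b+\sigma_b\alpha)\big].\tag{9}$$
The first sum on the right is a $k$-th finite difference. For some $\xi\in(0,1)$ it equals
$$k^{-k}g^{(k)}(\xi)=-\frac{(k-1)!}{k^k}\,\frac{\theta^k}{(1-\theta\xi)^k}.$$

Suppose first that $\theta<0$. Under our assumptions this can happen only when $k$ is even. The first sum is then negative. So is the second, because $g$ is increasing.

Suppose now that $0\le\theta<1$. Since $(k-1)!/k^k\ge e^{-r}/k\ge(2e)^{-r}$, the first sum is at most $-\theta(\theta/2e)^r$. Within distance $\alpha$ of $z_b$ we have $|g'|\le2k\theta/(k-|b|)$. Using $1/i\le2/(i+1)$, the second sum is at most
$$2\alpha\theta\sum_{i=1}^{k-1}\binom ki\frac ki\le8\cdot2^k\alpha\theta=32\varepsilon\,2^r\theta.$$
So (9) can be positive only if $\theta\le4e(32\varepsilon)^{1/r}$.

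In all cases, (9) is therefore at most $2^r\cdot4e(32\varepsilon)^{1+1/r}$. There are $2^k-2\ge2^r$ locks. Summing over the rounds, the total increase $Y$ in some lock satisfies
$$Y\le4eN(32\varepsilon)^{1+1/r}<D/2\le(m-1)\log|\mathbb U|.$$
Its odds of completion are at most $2|\mathbb U|^{-m}e^Y<1$. The excess cost from its start state thus exceeds $\alpha/2=\varepsilon$. ■

*Proof of Theorem 7.* A likelihood of order $r$ also has the odd order $r+1$, so the lower bound follows from Theorem 6(b).

For the upper bound, let $k=r+1\ge3$, let $\theta$ be small and let $N=\lfloor\theta^{-k-1}\rfloor$. Implied constants depend only on $r$, $T$ and $|\mathbb U|$. Write $\theta_n\in\{\theta,-2\theta\}$ for the parameter in round $n$. Over a cycle, $\theta_n^k$ sums to zero, while $\theta_n$ has mean
$$\theta\,\frac{2^k-2}{2^k+1}\ge\frac{2\theta}3.$$

*Cancellation of the bias.* Fix $(h,u)$, and put $Q_n=\langle C\mid h,u\rangle_{\pi^{n-1}}$ and $M_n=\langle C^k\mid h,u\rangle_{\pi^{n-1}}$. Since $F_{\theta_n}=1-\theta_nC+\theta_n^kC^k/k+O(\theta^{k+1})$,
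$$\log Z_n(h,u)=\log(1-\theta_nQ_n)+\theta_n^kM_n/k+O(\theta^{k+1}).$$
Each round multiplies every control probability by $1+O(\theta)$, so $M_{n+1}-M_n=O(\theta)$. A complete cycle therefore contributes $O(\theta^{k+1})$ to $\sum_n\theta_n^kM_n$, and an incomplete one contributes $O(\theta^k)$. Thus, for all $n\le N$,
$$\sum_{i\le n}\log Z_i(h,u)=\sum_{i\le n}\log(1-\theta_iQ_i)+O(1).\tag{10}$$

*Induction over the horizon.* Let $J^*(h)$ and $Q^*(h,u)$ be the least conditional expectations of $C$ over all policies. Put
$$\Delta_u=Q^*(h,u)-J^*(h)\in[0,1],\qquad d_n(h)=\langle C\mid h\rangle_{\pi^n}-J^*(h)\ge0.$$
We show by backward induction on the length of $h$ that
$$\sum_{n=0}^Nd_n(h)=O(1/\theta),\qquad d_N(h)=O\big(1/(\theta N)\big).\tag{11}$$
For complete trajectories $d_n=0$. For the inductive step, let $d_n(h,u)$ be the mean of $d_n$ over the successors of $(h,u)$. It also satisfies (11).

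We have $Q_i=Q^*(h,u)+d_{i-1}(h,u)$. Replacing $Q_i$ by $Q^*(h,u)$ therefore changes (10) by $O(1)$. For small $\theta$, the derivative of $z\mapsto\sum_{i\le n}\log(1-\theta_iz)$ on $[0,1]$ is
$$-\sum_{i\le n}\theta_i+O(n\theta^2)\le-n\theta/2+O(\theta).$$
Comparing $u$ with an optimal control in (1) gives $\pi^n(u|h)=O(e^{-n\theta\Delta_u/2})$. Consequently,
$$d_n(h)=\sum_u\pi^n(u|h)\big[\Delta_u+d_n(h,u)\big]\le\sum_u\Big[O\big(\Delta_ue^{-n\theta\Delta_u/2}\big)+d_n(h,u)\Big].$$
Uniformly in $\Delta\in[0,1]$, we have $\sum_n\Delta e^{-n\theta\Delta/2}=O(1/\theta)$ and $\Delta e^{-N\theta\Delta/2}=O(1/(\theta N))$. This proves (11).

The excess cost of $\pi^N$ is therefore $O(\theta^k)$. Taking $\theta$ to be a sufficiently small constant times $\varepsilon^{1/k}$ makes $\pi^N$ $\varepsilon$-optimal, with $N=O(\varepsilon^{-1-1/k})$. ■
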